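\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\taum}{\tau_{\text{m}}}
\newcommand{\taus}{\tau_{\text{s}}}
\newcommand{\taud}{\tau_{\text{D}}}
\newcommand{\Tup}{T_\uparrow}
\newcommand{\Tdn}{T_\downarrow}
\newcommand{\SG}{S_{\text{G}}}
\newcommand{\SB}{S_{\text{B}}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Burst-triggered switching limits the validity of mesoscopic population equations for facilitating synapses with low release probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

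\begin{abstract}
Mesoscopic population equations explain switches between Down and Up states by collective finite-size fluctuations, with lifetimes exponential in the number $N$ of neurons. Here, we prove that this picture fails for facilitating synapses with low release probability $U$, although the second-order moment closure has the exact drift and noise covariance in this limit. We consider a bistable, fully connected network of Poisson rate neurons with Tsodyks-Markram synapses of fixed resting weight, and let $N\to\infty$ and $U\to0$ at any relative speed. The logarithm of the Down-state lifetime is asymptotic to $\frac12M\log\min(N,1/U)$, where $M\asymp\max(\sqrt N,N\sqrt U)$ is the least number of spikes that ignite the noiseless network. If $NU\to0$, a burst of one neuron triggers the switch. The Up state lives for at least an exponential time and dominates at every fixed drive in the bistable range, whereas the mesoscopic equations rank the two states in the opposite order in part of that range. For additive facilitation ($U=0$) near the saddle-node bifurcation, we obtain the lifetime exponent in closed form. The second-order equations are correct up to an explicit threshold, at log-lifetimes of order $N^{2/5}(\log N)^{6/5}$, and wrong beyond it.
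\end{abstract}

\section{Introduction}

A population model of a cortical circuit should predict which activity states exist and how long they last. The second question concerns finite networks, in which spiking noise drives transitions between attractors. In the standard account, many neurons happen to deviate from their expected rate at the same time. The waiting time then follows an Arrhenius law, $\log T\propto N$, and the state with the higher barrier dominates in the long run \citep{SouCho07,Bre10}. For static synapses, rigorous metastability results have been obtained by \citet{LocMon22}. Mesoscopic population equations \citep{SchDeg17} aim to derive such transitions from microscopic parameters.

Synaptic short-term plasticity (STP) shapes both the attractors and the noise, and facilitation in particular is central to theories of working memory \citep{BarTso07,MonBar08}. \citet{SchGer18} derived first- and second-order mesoscopic equations for finite populations of Tsodyks-Markram synapses \citep{TsoPaw98}. In their simulations, the second-order equations reproduced the switching between Up and Down states. \citet{PieSch22} built a theory of metastable dynamics on this approach. Rigorous work on these models has treated the mean-field limit on finite time intervals \citep{GalLoc20} and the stability of its stationary states \citep{CorLoc26}. These results leave open how long a state of the spiking network lives, and whether a closure that captures the mean and the variance of the input also captures this lifetime.

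Here, we answer both questions for the Down state of a network of Poisson neurons whose synapses have low release probability. A burst of $m$ spikes at such a synapse transmits about $m^2/2$ resting amplitudes and has probability about $e^{-m\log m}$. One neuron with $m\sim\sqrt N$ can therefore move the whole network, at a far lower cost than a collective fluctuation. That facilitation amplifies bursts is well known \citep{Lis97}. So is the dominance of big jumps in sums of variables with stretched exponential tails \citep{Nag69} and in exit problems with L\'evy noise \citep{ImkPav09,BauSol15}. Our proofs borrow from this literature the separation of small and large jumps. In the network, however, the large jumps are not built into the noise. They are assembled from many dependent spikes, whose number, timing and distribution over neurons have to be optimized.

In Sec.~\ref{sec:model}, we define the microscopic and mesoscopic models. In Sec.~\ref{sec:results}, we first determine the lifetime of the Down state and the mechanism of the switch, and show that the mesoscopic equations can predict the wrong dominant state. We then locate, near the bifurcation, the exact point at which these equations stop being valid, and give a bound for refractory neurons. Limitations are discussed in Sec.~\ref{sec:discuss}. All proofs are in the Appendix.

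\section{Recurrent network with facilitating synapses}
\label{sec:model}

\subsection{Microscopic model}

We use the fully connected Poisson rate network of \citet{SchGer18}. The baseline utilization and its increment are both equal to $U$, as in their simulations. Time is measured in units of the facilitation time constant, and the utilization of synapse $j$ is written as $Uf_j$. Each neuron emits a spike train $s_j(t)$ with conditional intensity $\Phi(h(t))$, where
\begin{subequations}\label{eq:micro}
\begin{gather}
\taum\dot h=-h+\mu+I,\qquad \taus\dot I=-I+Jy,\qquad y=\frac1N\sum_{j=1}^Nf_jx_js_j,\label{eq:hI}\\
\dot f_j=1-f_j+(1-Uf_j)s_j,\qquad \dot x_j=\frac{1-x_j}{\taud}-Uf_jx_js_j.\label{eq:stp}
\end{gather}
\end{subequations}
Factors of $s_j$ are evaluated just before the spike. The weight $J>0$ of a resting synapse and all time constants are fixed. We allow $U=0$, which is additive facilitation of the kind used by \citet{VarSen97} and \citet{GalLoc20}.

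The transfer function $\Phi$ is smooth, positive and bounded, with $\Phi'>0$. Rates thus lie between $r_-=\Phi(\mu)$ and $r_+=\sup\Phi$. We write $f=N^{-1}\sum_jf_j$ and $\xi=(h,I,f)$. Starting the network in $\xi$ means that $f_j(0)=f$ and $x_j(0)=1$ for all $j$.

\subsection{Mesoscopic mean-field models}

The mesoscopic models are driven by the population activity $A(t)$, where $NA$ is a spike train of intensity $N\Phi(h)$. They keep the equations for $h$ and $I$. The first-order mean-field model (1st-order MF) is
\begin{equation}\label{eq:mf1}
y=fxA,\qquad \dot f=1-f+(1-Uf)A,\qquad \dot x=\frac{1-x}{\taud}-UfxA .
\end{equation}
At $U=0$, the second-order model (2nd-order MF) of \citet{SchGer18} becomes
\begin{equation}\label{eq:mf2}
y=\hat fA,\qquad \dot f=1-f+A,\qquad \dot P=2(f-P)+(2\hat f+1)A,
\end{equation}
where $\hat f$ is drawn at each spike from a Gaussian with mean $f$ and variance $(P-f^2)_+$. Initially, $x=1$ and $P=f^2$.

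This is the most favorable case for the closure. At $U=0$, the network itself satisfies Eq.~\eqref{eq:mf2}, with $P=N^{-1}\sum_jf_j^2$ and with $\hat f$ the variable $f_j$ of the firing neuron. That variable has conditional mean $f$ and variance $P-f^2$, and all jumps are affine in it. Hence $(h,I,f,P)$ has \emph{exactly} the same drift and infinitesimal covariance in the two models, for every $N$.

\subsection{Macroscopic dynamics and igniting patterns}

For $N\to\infty$ and $U\to0$, the dynamics reduces to $\dot\xi=F(\xi)$ with
\[
F(\xi)=\Bigl(\frac{\mu+I-h}{\taum},\ \frac{Jf\Phi(h)-I}{\taus},\ 1-f+\Phi(h)\Bigr).
\]
The equilibria are the points $\gamma(h)=(h,h-\mu,1+\Phi(h))$ for which
\[
h=\Gamma(h):=\mu+J\Phi(h)\bigl(1+\Phi(h)\bigr).
\]
We assume throughout that $\Gamma'-1$ has exactly two zeros, both simple. This holds for a logistic $\Phi$ and large enough $J$, because $\Gamma'$ is then proportional to $\Phi(r_+-\Phi)(1+2\Phi)$. There is then a bistable range $\mu_1<\mu<\mu_2$ with three solutions $h_-<h_0<h_+$. They give the Down state $\xi_-$, an unstable state $\xi_0$ and the Up state $\xi_+$.

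Inequalities between vectors are componentwise, and $|\cdot|$ is the maximum norm. Fix $0<\rho<\min(h_+-h_0,h_0-h_-)$ and set
\[
\cU=\{\xi\ge\gamma(h_+-\rho)\},\qquad \mathcal D=\{\xi\le\gamma(h_-+\rho)\}.
\]
The lifetime $\Tup$ is the time to reach $\cU$ from $\xi_-$, and $\Tdn$ is the time to reach $\mathcal D$ from $\xi_+$.

A \emph{stimulus} is a nonnegative measure $\eta$ that is added to the synaptic input:
\begin{equation}\label{eq:stim}
d\xi=F(\xi)\,dt+b\,\eta(dt),\qquad b=(0,J/\taus,0).
\end{equation}
A finite stimulus of compact support is \emph{igniting} if it makes the solution that starts in $\xi_-$ converge to $\xi_+$. A \emph{pattern} consists of $N$ finite spike trains, which may be empty. Coincident spikes are allowed and are processed one after the other. Applied to resting synapses ($f_j=x_j=1$), a pattern produces the stimulus $y(t)\,dt$ given by Eq.~\eqref{eq:micro}. We define
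\[
M=M(N,U)=\text{least total number of spikes of an igniting pattern}.
\]
This number is a property of the noiseless dynamics. Our large parameter is
\[
n=\sqrt{\min(N,1/U)} .
\]

\section{Switching between Down and Up states -- Microscopic vs.\ mesoscopic lifetimes}
\label{sec:results}

\subsection{Switches triggered by bursts}

\begin{theorem}\label{thm:main}
Fix $\mu\in(\mu_1,\mu_2)$ and let $N$ and $U\ge0$ vary so that $n\to\infty$. The network \eqref{eq:micro} has the following properties.
\begin{enumerate}
\item[(a)] $M\asymp N/n$, and
\[
\frac{\log\Tup}{M\log n}\longrightarrow1\quad\text{in probability.}
\]
\item[(b)] Let $\eps>0$, let $\delta>0$ be small enough, and let $t_\delta=\sup\{t\le\Tup:|\xi(t)-\xi_-|\le\delta\}$. Consider the spikes fired within $3\log n$ of $t_\delta$ by neurons with $f_j>n/\log^2n$. With probability tending to one, their number lies between $(1-\eps)M$ and $(1+\eps)M$. If $NU\to0$, then with probability tending to one at least $(1-\eps)M$ of them come from a single neuron.
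\item[(c)] There is $c>0$ such that $\PP(\Tdn\le e^{cN})\le e^{-cN}$ for large $n$. Moreover, starting from either state,
\[
\PP(\xi(t)\notin\cU)\le e^{-cN}\qquad\text{for every }t\ge e^{3M\log n}.
\]
\end{enumerate}
\end{theorem}

Part (a) expresses the rate of spontaneous switches through a stimulation threshold. For $NU\le1$, the lifetime is a stretched exponential, $\log\Tup\asymp\sqrt N\log N$. For $NU\ge1$, depression limits the output of a neuron during a burst, and $\log\Tup\asymp N\sqrt U\log(1/U)$. In both cases $\log\Tup=o(N)$.

The trigger leaves little trace in the population activity. For $NU\le1$, its $M$ spikes are of the order of the standard deviation of the population spike count in unit time. The reverse transition has no such shortcut, because a neuron can withhold no more than its ordinary output. This asymmetry is the reason for part (c).

\subsection{The dominant state}

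By Theorem~\ref{thm:main}(c), the Up state dominates for large $n$, however small its basin of attraction is. The mesoscopic equations predict otherwise.

\begin{theorem}\label{thm:meso}
Let $\mu\in(\mu_1,\mu_2)$. Consider the 2nd-order MF \eqref{eq:mf2}, or the 1st-order MF \eqref{eq:mf1} with sufficiently small $U$. There is $c>0$, independent of $U$, such that $\PP(\Tup\ge e^{cN})\to1$ as $N\to\infty$. If $\mu$ is close enough to $\mu_1$, then $c$ can be chosen so that also $\PP(\Tdn\le e^{cN/2})\to1$.
\end{theorem}

Thus the mesoscopic equations overestimate $\log\Tup$ by a diverging factor. Near $\mu_1$ they give $\Tup\gg\Tdn$, while the network has $\Tup\ll\Tdn$.

\subsection{Range of validity of the second-order equations}

A Gaussian description should be accurate when the barrier is low. To see where it stops being so, we take $U=0$ and let $\mu$ approach the value $\mu_2$ at which the Down state disappears. Let $\xi_*=(h_*,I_*,f_*)$ be the saddle-node point, and put
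\[
r=\Phi(h_*),\quad \tau=\taum+\taus+Jr\Phi'(h_*),\quad \beta=\frac{\Gamma''(h_*)}{2\tau},\quad
\sigma^2=\frac{J^2r}{\tau^2}\Bigl[(1+2r)^2+\frac r2\Bigr].
\]
The slow coordinate is
\[
z=\frac{\taum(h-h_*)+\taus(I-I_*)+Jr(f-f_*)}{\tau}.
\]
For $\mu=\mu_2-\tau\beta\ell^2$, the states $\xi_-$ and $\xi_0$ lie at $z=\mp\ell+O(\ell^2)$. Let $T$ be the time to reach $z\ge2\ell$ from $\xi_-$. We compare two exponents:
\[
\SG=\frac{8\beta N\ell^3}{3\sigma^2},\qquad \SB=m\log m,\quad\text{where } m=2\sqrt{\tau N\ell/J}.
\]
The first is the Kramers exponent. The second is the cost of a burst that carries $z$ from $-\ell$ to $\ell$.

\begin{theorem}\label{thm:fold}
Let $U=0$, $N\to\infty$, $\ell\to0$ and $N\ell^3/\log N\to\infty$. In the network, $(\log T)/S\to1$ in probability, where
\begin{equation}\label{eq:S}
S=\min_{0\le\alpha\le1}\bigl\{\SG\,\phi(\alpha)+\SB\sqrt\alpha\bigr\},\qquad \phi(\alpha)=1-\tfrac32\alpha+\tfrac12\alpha^3 .
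\end{equation}
In the 2nd-order MF, $(\log T)/\SG\to1$ in probability. The two exponents are asymptotically equal if and only if
\begin{equation}\label{eq:crit}
\liminf\frac{\SB}{\SG}\ \ge\ \frac65\Bigl(\frac35\Bigr)^{1/4}\approx1.056 .
\end{equation}
\end{theorem}

In Eq.~\eqref{eq:S}, a burst covers the central fraction $\alpha$ of the way, where the restoring force is strongest. A collective fluctuation covers the rest. At the threshold \eqref{eq:crit}, the minimizer jumps from $0$ to $\sqrt{3/5}$, as in the first-order condensation transitions of random sums \citep{Nag69,MorGra21}. The threshold lies at
\[
\ell\asymp N^{-1/5}(\log N)^{2/5},\qquad \log T\asymp N^{2/5}(\log N)^{6/5}.
\]
For shorter lifetimes, the theorem justifies the 2nd-order MF. This includes the term $r/2$ in $\sigma^2$, which is the sampling noise identified by \citet{SchGer18}.

\subsection{Neurons with refractoriness}

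Refractoriness limits the size of a burst, as depression does. An upper bound on waiting times survives for general neuron models.

\begin{proposition}\label{prop:gif}
Fix a level $\bar I$, and give the neurons arbitrary history-dependent intensities $\lambda_j(t)$. Assume that, until $I$ first exceeds $\bar I$, we have $\lambda_j\le r_+$, and $\lambda_j\ge r_->0$ whenever neuron $j$ has been silent for a time $t_{\mathrm{ref}}$. If $g=\min(n,1/t_{\mathrm{ref}})\to\infty$, then with probability tending to one $I$ exceeds $\bar I$ before time $\exp(CNg^{-1}\log g)$, for a constant $C$.
\end{proposition}

The assumption holds for generalized integrate-and-fire (GIF) neurons with constant threshold.

\section{Discussion}
\label{sec:discuss}

We have determined the lifetime of the Down state in a network of Poisson neurons with facilitating synapses of low release probability. Away from the bifurcation, it is set by the smallest igniting spike pattern and not by the variance of the finite-size noise. A closure can therefore have the exact drift and covariance and still select the wrong dominant state. Near the bifurcation, and for additive facilitation, Eq.~\eqref{eq:crit} separates the switches that the second-order equations describe from those that they miss.

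Stimulating a single neuron can influence population bursts \citep{MilWon83} or change the cortical state \citep{LiPoo09}. Theorem~\ref{thm:main} shows that identical neurons with weak connections can also switch \emph{spontaneously} in this way. No hubs or strong synapses are required.

Our results are asymptotic and concern logarithms of lifetimes. They do not contradict the simulations of \citet{SchGer18}, which used $U\ge0.1$, and they do not say at which finite $N$ and $U$ bursts take over. The sharp statements rely on Poisson neurons, which can fire arbitrarily fast. For refractory neurons we have proved only an upper bound, and it is informative only if $t_{\mathrm{ref}}$ is small compared with the facilitation time constant. A sharp law for GIF networks remains open. Our results also suggest a remedy for mesoscopic simulations that would be worth testing: represent the few most facilitated neurons explicitly, and only the remainder by moments.

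\appendix

\section{Deterministic estimates}

Constants $c,C>0$ may change from line to line and do not depend on $N$ or $U$. We put $a=N/n=\max(\sqrt N,N\sqrt U)$ and $\one=(1,1,1)$. Let $\psi\ge0$ be the response of $h$ in Eq.~\eqref{eq:hI} to a unit impulse in $y$. It is bounded and Lipschitz on $\mathbb R$, and $\psi'$ is integrable. The potential evoked directly by a stimulus is $v_\eta=\psi*\eta$.

\subsection{Output of a pattern}

\begin{lemma}\label{lem:syn}
Let $n$ be large.
\begin{enumerate}
\item[(a)] A train of $m$ spikes applied to a resting synapse has total output $\sum fx\le\min(m^2,Cm/\sqrt U)$. Its output in an interval of length $L$ is at most $(1+L/\taud)/U$. In particular, patterns with $O(a)$ spikes produce stimuli of bounded mass.
\item[(b)] For fixed $\kappa>0$, an instantaneous pulse of mass at least $\kappa$ can be produced by at most $C(\kappa+\sqrt\kappa)a$ spikes, in $O(N/n^2)$ trains of at most $n$ spikes each.
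\item[(c)] If each spike of a pattern is moved by at most $\delta\le1$, keeping the order within each train, then $v_\eta$ changes by at most $C\delta$ times the mass of $\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $t_1\le\dots\le t_m$ be the spike times, $f_{(k)}$ the value of $f$ just before the $k$th spike, and $Y(t)$ the output up to time $t$. Equation~\eqref{eq:stp} gives
\begin{gather}
f_{(k)}=\sum_{l\le k}(1-U)^{k-l}e^{-(t_k-t_l)},\qquad
UY(t)=1-x(t)+\int_{-\infty}^t\frac{1-x}{\taud}\,dt',\label{eq:fY}\\
1-x(t)=\int_0^\infty\frac{e^{-w/\taud}}{\taud}\Bigl[1-\prod_{t-w<t_k\le t}(1-Uf_{(k)})\Bigr]dw.\label{eq:x}
\end{gather}

(a) The bounds $m^2$ and $(1+L/\taud)/U$ follow from Eq.~\eqref{eq:fY}. Suppose $m_i$ spikes lie in $[i,i+1)$, and let $G_i=\sum_{l\le i}m_le^{1+l-i}$. The output in that interval is at most $\min(G_i^2,C/U)\le CG_i/\sqrt U$, and $\sum_iG_i\le Cm$.

(b) For $m\le n$ coincident spikes, $f_{(k)}\ge k/2$ and $x\ge1/2$ before each spike. The output is thus at least $m^2/8$. Use one train of $\lceil\sqrt{8\kappa N}\rceil$ spikes if this number is at most $n$. Otherwise use $\lceil8\kappa N/\lfloor n\rfloor^2\rceil$ trains of $\lfloor n\rfloor$ spikes.

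(c) Primes denote the shifted train. We have $f'_{(k)}\ge e^{-2\delta}f_{(k)}$. By convexity, $1-\prod(1-\lambda u_k)\ge\lambda[1-\prod(1-u_k)]$ for $\lambda,u_k\in[0,1]$. Hence Eq.~\eqref{eq:x} gives $1-x'(t+\delta)\ge e^{-C\delta}(1-x(t))$, and Eq.~\eqref{eq:fY} gives $Y'(t+\delta)\ge e^{-C\delta}Y(t)$. For $U=0$ the last inequality is immediate. Exchanging the two trains, we obtain
\[
|Y'(t)-Y(t)|\le Y(t+\delta)-Y(t-\delta)+C\delta Y(\infty).
\]
Convolve with $|\psi'|$ and sum over the trains.
\end{proof}

All patterns below have $O(a)=o(N)$ spikes, so unused neurons are always available for pulses.

\subsection{Perturbed macroscopic dynamics}

On $\{f>0\}$, the Jacobian of $F$ is irreducible and has nonnegative off-diagonal entries. We use three facts about such systems \citep{Hir85,Smi95}. Solutions are monotone in the initial state and in the input. Distinct ordered states become strictly ordered in every component. If orbits are precompact and there are finitely many equilibria, almost every orbit converges to an equilibrium.

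At an equilibrium, the eigenvalues solve
\begin{equation}\label{eq:char}
(1+\taum\lambda)(1+\taus\lambda)=J\Phi'\bigl[1+\Phi+\Phi/(1+\lambda)\bigr].
\end{equation}
For $\operatorname{Re}\lambda\ge0$, the left side has modulus at least $1$ and the right side at most $\Gamma'$. So $\xi_\pm$ are linearly stable. At $\xi_0$ we have $\Gamma'>1$, which gives a positive eigenvalue.

Let $\cB_\pm$ be the open basins of $\xi_\pm$. Every state lies between a point with $F\ge0$ below $\xi_-$ and a point with $F\le0$ above $\xi_+$. Their orbits converge monotonically to $\xi_-$ and $\xi_+$. Consequently, states above a point of $\cB_+$ belong to $\cB_+$, and states below a point of $\cB_-$ belong to $\cB_-$. Since $F(\gamma(h))=(0,(\Gamma(h)-h)/\taus,0)$, we also have $\cU\subset\cB_+$ and $\mathcal D\subset\cB_-$. Moreover,
\begin{equation}\label{eq:thin}
\xi\notin\cB_-,\ \kappa>0\quad\Longrightarrow\quad\xi+\kappa b\in\cB_+ .
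\end{equation}
Otherwise, the images of the two points at time $1$ would enclose an open box that meets neither basin. Almost all of its points would converge to $\xi_0$. This is impossible, because the stable set of a linearly unstable equilibrium is a null set.

A stimulus of small mass is not igniting, by local stability. A large pulse is igniting: it keeps $h$ and $I$ large until $f$ is close to $1+r_+$, so that $\xi\in\cU$. Lemma~\ref{lem:syn}(a,b) now gives
\begin{equation}\label{eq:M}
ca\le M\le Ca .
\end{equation}

An \emph{$\eps$-path with stimulus $\eta$} is a right-continuous solution of $d\xi=F(\xi)dt+b\,\eta(dt)+dE$ that starts at or above $\underline\xi=(\mu,0,1)$, where $E$ oscillates by at most $\eps$ on every unit interval. The next lemma says that a switch is decided in a bounded time, and that two small pulses make it robust.

\begin{lemma}\label{lem:path}
Let $B,\kappa>0$ and let $\delta>0$ be small enough. There are $L,\eps>0$ with the following property. Suppose that an $\eps$-path goes from $\xi_-$ to $\cU$, and that its stimulus $\eta$ has mass at most $B$ on every interval of length $L$. Let $t_\delta$ be the supremum of the times at which it is within $\delta$ of $\xi_-$. Then there are $s\in(t_\delta-1,t_\delta]$ and $t\in(s,s+L]$ such that, with
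\[
\eta^*=\eta|_{(s,t]}+\text{pulses of mass $\kappa$ at times $s-1$ and $t$},
\]
every $\eps$-path that is defined on an interval containing $[s-L,t+L]$, and whose stimulus $\eta'$ satisfies $v_{\eta'}\ge v_{\eta^*}-\eps$, is in $\cU$ at time $t+L$. In particular, every such finite $\eta'$ of compact support is igniting.
\end{lemma}

\begin{proof}
Since $\Phi$ is bounded, the given path stays in a compact set $\cC$ that depends only on $B$. By strict monotonicity, Eq.~\eqref{eq:thin} and compactness, the following holds for small $\delta$.
\begin{itemize}
\item[(i)] A pulse of mass $\kappa$ given within $\delta$ of $\xi_-$ leads to a state above $\xi_-+\delta\one$ one time unit later.
\item[(ii)] A pulse of mass $\kappa$ given within $2\delta$ of $\cC\setminus\cB_-$ leads into a fixed compact subset of $\cB_+$.
\end{itemize}
Choose $s\in(t_\delta-1,t_\delta]$ with $|\xi(s)-\xi_-|\le\delta$. Let $t$ be the first later time at which the path is within $\delta$ of $\cC\setminus\cB_-$. On $[s,t)$, the path lies in a fixed compact subset of $\cB_-$. There are $L_0\ge1$ and $\eps_0>0$ such that an $\eps_0$-path in this subset is within $\delta$ of $\xi_-$ a time $L_0$ later, unless it receives a mass greater than $\eps_0$. Take $L\ge(B/\eps_0+2)L_0$. If $t-s>L$, one of the consecutive intervals of length $L_0$ after $s$ would carry mass at most $\eps_0$, contradicting the definition of $t_\delta$.

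Let $\xi^\circ$ solve Eq.~\eqref{eq:stim} with stimulus $\eta^*$, starting from $\underline\xi$ at time $s-L$. For large $L$, it is within $\delta$ of $\xi_-$ before the first pulse, so $\xi^\circ(s)\ge\xi(s)$ by (i). For $\eps$ small given $L$, the error-free solution that starts from $\xi(s)$ ends within $\delta$ of $\xi(t)$, by Gronwall's lemma. By (ii), $\xi^\circ(t)$ then lies in a compact subset of $\cB_+$ that does not depend on $L$. Thus $\xi^\circ(t+L)$ is as close to $\xi_+$ as we wish.

Finally, subtract from a path with stimulus $\eta'$ the linear response of $(h,I)$ to $\eta'$. The difference $\hat\xi\le\xi$ obeys the unstimulated equation, with the same $E$ and with $\Phi(\hat h+v_{\eta'})$ in place of $\Phi(\hat h)$. It is monotone in its initial state and in $v_{\eta'}$, and $\hat\xi\ge\underline\xi-C\eps\one$. We may therefore replace $v_{\eta'}$ by $v_{\eta^*}-\eps$ and the state at $s-L$ by $\underline\xi-C\eps\one$. Gronwall's lemma yields $\hat\xi(t+L)\ge\hat\xi^\circ(t+L)-C_L\eps\one$. The right side lies in $\cU$ if first $L$ is large and then $\eps$ is small.
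\end{proof}

\begin{lemma}\label{lem:one}
Let $NU\to0$. For every $\eps\in(0,\frac12)$ there is $\eps_1>0$ such that, eventually, every igniting pattern with at most $(1+\eps_1)M$ spikes has a train with at least $(1-\eps)M$ spikes.
\end{lemma}

\begin{proof}
For patterns with $O(\sqrt N)$ spikes, each amplitude lies between $1-O(NU)$ and $1$ times its value at $U=0$. Hence an igniting pattern also ignites at $U=0$, and Lemmas~\ref{lem:syn}(b) and \ref{lem:path} give $M(N,U)\sim M(N,0)$. We may thus assume $U=0$.

Apply Lemma~\ref{lem:path} to the pattern, with a small $\kappa$. Removing all spikes outside $\mathcal W=(s-L',t]$ lowers the mass on $(s,t]$ by at most $Ce^{-L'}$. For a large constant $L'$, the remaining spikes and two pulses still ignite. So $\mathcal W$ contains at least $(1-\eps/8)M$ spikes.

Suppose that all trains have fewer than $(1-\eps)M$ spikes. They can then be divided into two groups with at least $\eps M/2$ spikes each. If $\eps_1\le\eps/8$, each group has at least $\eps M/4$ spikes in $\mathcal W$. Merge all trains into one. By Eq.~\eqref{eq:fY}, no amplitude decreases, and the mass on $\mathcal W$ increases by at least $e^{-|\mathcal W|}(\eps M/4)^2/N\ge c$. Since $\Phi'$ is bounded below on compact sets, this raises all components of $\xi(t+1)$ by at least $c$. In addition, the amplitude of each spike at a time $t'>t$ increases by at least $cMe^{-(t'-t)}$.

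Now delete $\lceil\lambda M\rceil$ spikes in $\mathcal W$. This lowers $\xi(t+1)$ by at most $C\lambda$ and each later amplitude by at most $\lceil\lambda M\rceil e^{-(t'-t)}$. For a small $\lambda$ independent of $\eps_1$, both losses are smaller than the gains, so the pattern still ignites. For $\eps_1<\lambda$ it has fewer than $M$ spikes, a contradiction.
\end{proof}

\section{Small and large spikes}

We give each neuron an independent Poisson process of \emph{candidates} with rate $r_+$ and uniform marks in $[0,r_+]$. A candidate becomes a spike if its mark is below the current intensity. Then
\[
f_j(t)\le c_j(t):=f(0)+\sum_{\text{candidates }t'\le t}e^{-(t-t')}.
\]
The $c_j$ are independent. Each exponential moment of $c_j^*=\sup_{[t,t+2]}c_j$ is bounded uniformly in $t$.

We use Bernstein's inequality for a martingale $W$ with $W_0=0$ and jumps bounded by $\Delta$ \citep{vdG95}:
\begin{equation}\label{eq:bern}
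\PP\bigl(|W_t|\ge u\text{ and }\langle W\rangle_t\le w\text{ for some }t\bigr)\le2\exp\Bigl(-\frac{u^2}{2(w+\Delta u)}\Bigr).
\end{equation}
Given $K$, a spike of neuron $j$ is \emph{large} if $f_j>K$ just before it, and \emph{small} otherwise. Let $\eta_K$ be the part of $y\,dt$ carried by large spikes, and let $Z(s,t]$ be their number in $(s,t]$.

\begin{lemma}\label{lem:bulk}
For every $\eps>0$ there are $K_0,\bar U,c>0$ such that, for $K\ge K_0$ and $U\le\bar U$, the process $\xi$ is an $\eps$-path with stimulus $\eta_K$ on any given interval of length $H\ge1$, except with probability $CHe^{-cN/K}$.
\end{lemma}

\begin{proof}
It suffices to treat $[t,t+2]$. The error has components $E_h=0$ and
\begin{align*}
\frac{\taus}{J}\dot E_I&=\frac1N\sum_jf_jx_j1_{f_j\le K}(s_j-\Phi)-\frac{\Phi}{N}\sum_jf_j(1-x_j1_{f_j\le K}),\\
\dot E_f&=\frac1N\sum_j(1-Uf_j)(s_j-\Phi)-Uf\Phi .
\end{align*}
We have $1-x_j\le Ud_j$, where $d_j(t)=\sum_{t'\le t}c_j(t')e^{-(t-t')/\taud}$ is a sum over candidates. Its supremum $d_j^*$ over the interval has bounded mean. Hence
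\[
f_j(1-x_j1_{f_j\le K})\le c_j^*\bigl[1_{c_j^*>K_0}+\min(1,\bar Ud_j^*)\bigr].
\]
The right sides are independent and have bounded exponential moments. Their mean is as small as we wish for large $K_0$ and small $\bar U$. By the Chernoff bound, their average is small and $N^{-1}\sum_jc_j^*\le C$, except with probability $2e^{-cN}$. This controls the last term in each line. On the same event, the two martingales have jumps at most $K/N$ and predictable variation at most $CK/N$. Equation~\eqref{eq:bern} concludes the proof.
\end{proof}

\begin{lemma}\label{lem:large}
Let $K$ be large, $\theta=\log[K/(8er_+)]$ and $\chi(f)=\log(1+e^{f-K/2})$. Then
\[
\PP\Bigl(\sup_{s\le t'\le t}\Bigl[\theta Z(s,t']+\sum_j\chi(f_j(t'))\Bigr]\ge u\Bigr)\le\exp\bigl(-u+CNe^{-K/2}(1+t-s)\bigr).
\]
\end{lemma}

\begin{proof}
Let $X$ be the exponential of the bracket. We bound its relative drift neuron by neuron. For later use, we allow intensities up to $2r_+$. A spike multiplies $e^{\chi(f_j)}$ by at most $1+(e-1)\chi'(f_j)\le e$. A neuron with $f_j\le K$ therefore contributes at most
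\[
\chi'(f_j)\bigl[1-f_j+2r_+(e-1)\bigr]\le Ce^{-K/2}.
\]
A neuron with $f_j>K$ has $\chi'\ge\frac12$ and contributes at most $-(K-1)/2+2r_+e^{\theta+1}\le0$. Thus $X_{t'}\exp(-CNe^{-K/2}(t'-s))$ is a supermartingale. Its initial mean is at most $\prod_j\mathbb E[1+e^{c_j(s)-K/2}]\le\exp(CNe^{-K/2})$. Apply the maximal inequality.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

The order of $M$ is given by Eq.~\eqref{eq:M}. Put $K=n/\log^2n$. Then $\theta\sim\log n$, $KM/N\to0$ and $N/K\gg M\log n$. Also $M\log n=o(N)$ and $Ne^{-K/2}\log n=o(M)$.

Fix a small $\eps_2>0$. Choose $\kappa$ so small that two pulses cost at most $\eps_2M$ spikes. We take $L$ and $\eps$ from Lemma~\ref{lem:path}, with $B$ exceeding by $1$ the mass of any pattern with $3M$ spikes.

\paragraph{Step 1: a robust pattern.}
Apply Lemma~\ref{lem:path} to an igniting pattern with $M$ spikes, and trim the pattern in three ways.
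\begin{itemize}
\item Keep only the spikes in $(s-2\log n,t]$. Since $f_j\le n^2$, this lowers $f_j$ by at most $1$ on $(s,t]$, and it can only raise $x_j$. The mass lost on $(s,t]$ is at most $M/N$.
\item Remove trains with fewer than $K$ spikes. The loss is at most $KM/N$.
\item Remove trains with more than $n\log n$ spikes. They exist only if $NU>1$, and there are at most $M/(n\log n)$ of them. By Lemma~\ref{lem:syn}(a), the loss on $(s,t]$ is $O(1/\log n)$.
\end{itemize}
Add the two pulses. The resulting pattern $\pi$ has at most $(1+\eps_2)M$ spikes, in $O(M/K)$ trains of sizes $m_j\le n\log n$. Its potential is at least $v_{\eta^*}-o(1)$. Divide time into bins of width $1/\log n$. By Lemma~\ref{lem:syn}(c), the same bound holds for every pattern with the same bin counts.

\paragraph{Step 2: upper bound on $\Tup$.}
Divide time into trials of length $C\log n$. Each consists of a waiting period followed by a translate of $\pi$. A trial \emph{succeeds} if every neuron used by $\pi$ has exactly the prescribed number of candidates in each bin, all with marks below $r_-$, and no other candidates. Trials are independent, and the probability of success is at least
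\begin{equation}\label{eq:success}
\prod_{j:\,m_j>0}n^{-C}\Bigl(\frac{r_-}{m_j\log n}\Bigr)^{m_j}\ge\exp\bigl(-(1+\eps_2+o(1))M\log n\bigr).
\end{equation}
Since $Uf_j\le1$, the waiting period can be chosen so that $U(f_j-1)$ and $1-x_j$ are at most $n^{-3}$ at its end. Compared with a resting synapse, $f_j$ is then no smaller, and $x_j$ is smaller by at most $(m_j+1)n^{-3}$. Each amplitude is thus smaller by at most $1$.

Use Lemma~\ref{lem:bulk} with the constant level $K_0$. The spikes of $\pi$ that are small at this level carry mass $O(M/N)=o(1)$. By Lemma~\ref{lem:path}, a successful trial brings the network into $\cU$ whenever $\xi$ is an $\eps$-path. On intervals of length $e^{3M\log n}$, the latter fails with probability at most $e^{-cN}$. Hence $\log\Tup\le(1+2\eps_2)M\log n$ with probability tending to one.

\paragraph{Step 3: the final departure.}
With probability tending to one, the following holds up to time $e^{2M\log n}$.
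\begin{itemize}
\item The process is an $\eps$-path with stimulus $\eta_K$ (Lemma~\ref{lem:bulk}).
\item Each interval of length $6\log n$ contains at most $3M$ large spikes (Lemma~\ref{lem:large}).
\item All $f_j$ are at most $n^2$, because $f_j\le1/U$ and $\PP(c_j^*>N)\le Ce^{-N}$.
\end{itemize}
For an interval $(s,t]$ of length at most $\log n$, let $\pi'$ be the pattern formed by the large spikes in $(s-2\log n,t]$. Apply it to resting synapses, and call their variables $f_j',x_j'$. Then $f_j'\le f_j$ and $x_j'\ge x_j$. The difference $f_j-f_j'$ decays at unit rate, does not increase at a large spike, and is at most $K$ after a small spike. It starts below $n^2$, or below $K$ if the interval reaches back to time $0$. It is therefore at most $K$ on $(s,t]$, and
\[
f_jx_j\le f_j'x_j'+K\qquad\text{at every large spike in }(s,t].
\]
So the stimulus of $\pi'$ dominates $\eta_K|_{(s,t]}$, up to a mass $3KM/N=o(1)$. In particular, $\eta_K(s,t]\le B$.

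Lemma~\ref{lem:path} now applies to the network on $[0,\Tup]$. For the interval $(s,t]$ that it provides, $\pi'$ and two pulses form an igniting pattern. By the definition of $M$, the pattern $\pi'$ has at least $(1-\eps_2)M$ spikes. All of them lie within $3\log n$ of $t_\delta$.

By Lemma~\ref{lem:large} and a union bound, with probability tending to one no interval of length $6\log n$ contains that many large spikes before time $e^{(1-2\eps_2)M\log n}$. This proves (a). Likewise, none contains more than $(1+3\eps_2)M$ before time $e^{(1+2\eps_2)M\log n}$. This proves the first claim of (b). The second follows from Lemma~\ref{lem:one}, applied to $\pi'$ and the two pulses with $4\eps_2\le\eps_1$.

\paragraph{Step 4: the Up state.}
The orbit of $\gamma(h_+-\rho)$ increases to $\xi_+$. By comparison and Gronwall's lemma, there are $L_1$ and $\eps$ such that an $\eps$-path that is in $\cU$ at time $0$ has $h>h_0$ on $[0,2L_1]$ and lies in $\cU$ on $[L_1,2L_1]$. This holds for any stimulus. By iteration, the path never reaches $\mathcal D$ and stays in $\cU$ after time $L_1$. Lemma~\ref{lem:bulk} with level $K_0$ gives the bound on $\Tdn$.

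Finally, let $t\ge H=e^{3M\log n}$. By Eq.~\eqref{eq:success}, the first half of $[t-H,t]$ contains a successful trial, except with probability $e^{-N}$. The process is an $\eps$-path on $[t-H,t]$, except with probability $e^{-cN}$. On these events $\xi(t)\in\cU$, which proves (c).\qed

\section{Proofs of Theorem~\ref{thm:meso} and Proposition~\ref{prop:gif}}

\begin{proof}[Proof of Theorem~\ref{thm:meso}]
For small $c$, with probability tending to one, every unit interval before $e^{cN}$ contains at most $3r_+N$ candidates. Then $f\le C$ and $1-x\le CU$. In the 2nd-order MF, stop when $P$ exceeds a constant $C_1$. Until then, the variables $\hat f-f$ are conditionally centered Gaussians of variance at most $C_1$. The martingale $N^{-1}\sum(\hat f-f)$ thus oscillates by more than $\eps$ on a unit interval with exponentially small probability. Otherwise Eq.~\eqref{eq:mf2} gives $|P|\le C$ with $C$ independent of $C_1$, so the stopping does not occur for large $C_1$. The noise of the spike count is controlled by Eq.~\eqref{eq:bern}.

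Hence, for any $\eps$ and for small enough $c$ and $U$, both models follow an $\eps$-path with \emph{zero} stimulus up to time $e^{cN}$, with probability tending to one. Such a path stays bounded, and it stays near $\xi_-$ if it starts there. This proves the first claim. The constant $c$ can be chosen uniformly for $\mu$ near $\mu_1$, because $\xi_-$ is still linearly stable at $\mu_1$.

Choose $\delta>0$ with $r_+\delta<c/4$. At $\mu=\mu_1$ we have $\xi_0=\xi_+$. A silence of the whole population for a time $\delta$ takes this point to a state that is strictly lower in all components. That state lies below $\gamma(h)$ for some $h\in(h_-,h_0)$, and thus in $\cB_-$. By continuity, for fixed $\mu$ close to $\mu_1$ and some $\eps'>0$, the silence takes all states below $\xi_++\eps'\one$ to states below a fixed point of $\cB_-$.

From any of the bounded states above, consider three consecutive events. An $\eps$-path of fixed duration leads below $\xi_++\eps'\one$. A silence of duration $\delta$ follows. A second $\eps$-path leads into $\mathcal D$. For small $U$ and large $N$, their joint probability is at least $\frac14e^{-r_+\delta N}$. The Markov property gives $\PP(\Tdn\le e^{cN/2})\to1$.
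\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gif}]
Take $k=\lceil C_1N/g^2\rceil$ neurons. In a trial, require each to have no candidate for a time $C\log g$. Require it then to have exactly one candidate, with mark below $r_-$, in each of $\lfloor g/4\rfloor$ bins of width $1/g$ separated by empty gaps of length $2/g$. Unless $I$ has already exceeded $\bar I$, all these candidates become spikes. Since $Ug^2\le1$, we have $x_j\ge\frac12$ throughout, and $f_j\ge ci$ at the $i$th spike. The input within one time unit has mass at least $ckg^2/N$, so $I$ exceeds $\bar I$ if $C_1$ is large. Trials are independent and succeed with probability at least $\exp(-Ckg\log g)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:fold}}

We have $\log N\ll S\le\min(\SG,\SB)$ and $m\gg N^{1/3}$. Put $K=m/\log^2m$, $H=e^{2S}$, $w=\xi-\xi_*$ and $\zeta=z/\ell$.

\paragraph{Step 1: reduction to one variable.}
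The Jacobian at $\xi_*$ has the null vector $\nu=(1,1,\Phi'(h_*))$, and $z$ is the associated spectral coordinate. By Eq.~\eqref{eq:char}, the zero eigenvalue is simple and the other two have negative real parts. Let $w^\perp=w-z\nu$. Equation~\eqref{eq:micro} gives
\[
\tau\dot z=\mu-h+Jr(1-f)+\frac JN\sum_j(f_j+r)s_j .
\]
Since $J(1+2r)\Phi'(h_*)=1$, a Taylor expansion shows that $z$ has drift
\[
\beta(z^2-\ell^2)+O(|w||w^\perp|+|w|^3).
\]
A spike of neuron $j$ raises $\zeta$ by $\Delta_j=4(f_j+r)/m^2$. The variance rate of $z$ is $J^2\Phi\,(P+2rf+r^2)/(\tau^2N)$. It equals $\sigma^2/N$ when $\xi=\xi_*$ and $P$ has its equilibrium value $P_*=f_*^2+r/2$.

Let $\mathbf W$ be the compensated sum of the jumps of $\xi/\ell$ at small spikes, and let $W$ be its $\zeta$-component. Its jumps are $O(1/(\SB\log m))$. While $P\le2P_*$, its variance rate is $O(\ell/\SG)$. By Lemma~\ref{lem:large} and Eq.~\eqref{eq:bern}, the following holds with probability tending to one, up to time $H$ or until $P$ exceeds $2P_*$.
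\begin{itemize}
\item[(E1)] Every interval of length $N$ contains at most $3m$ large spikes, and $\sum_j\chi(f_j)\le3S$.
\item[(E2)] $\mathbf W$ oscillates by $o(1)$ on unit intervals.
\item[(E3)] $W$ oscillates by at most $R_0\sqrt L$ on intervals of length $L/\ell$. Here $L$ takes finitely many fixed values $L\ge1$, and $R_0$ does not depend on them.
\end{itemize}
The quantity $(f_j-K-1)_+$ decays at least at unit rate and increases only at large spikes, by at most $1$. So (E1) implies $f_j\le Cm$, and $\eta_K$ has mass $O(\ell)$ on intervals of length $N$. It also implies $N^{-1}\sum_jf_j1_{f_j>K}\le6S/N=O(\ell^3)$. This bounds the compensator of the large spikes.

Suppose that $|w|\le R\ell$ so far, for a constant $R$. The linear equation for $P$ in Eq.~\eqref{eq:mf2} gives $P\le P_*+o(1)$, and $P=P_*+o(1)$ after time $\log N$. Variation of constants gives
\[
|w^\perp(t)|\le o(\ell)+C\int_0^te^{-c(t-t')}\eta_K(dt')\le C\ell,
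\]
with $C$ independent of $R$. Consequently,
\begin{equation}\label{eq:zeta}
d\zeta=\beta\ell(\zeta^2-1)\,dt+dW+d\cJ+\mathcal E\,dt .
\end{equation}
Here $\cJ$ is the increasing process formed by the large spikes. On intervals of length $L/\ell$ it grows by at most $C$, and $\int|\mathcal E|\,dt=o(1)$.

Choose $R_1$ with $\beta(R_1^2-1)>R_0+1$. By (E3), $\zeta$ cannot stay below $-R_1$ for a time $1/\ell$, and so it never falls below $-(R_1+R_0+1)$. Before $T$, we thus have $|w|\le C\ell$ with $C$ independent of $R$. For large $R$, neither $|w|\le R\ell$ nor $P\le2P_*$ can therefore be the first condition to fail. Let $T'$ be the minimum of $T$ and the first failure of (E1)--(E3). All estimates above hold up to $T'$, and $\min(T',H)=\min(T,H)$ with probability tending to one.

\paragraph{Step 2: lower bound on $T$.}
Fix a large $\Lambda$ and then a small $\eps$. In $[-1+\eps,1-\eps]$, the first term of Eq.~\eqref{eq:zeta} is at most $-\beta\ell\eps\,dt$. By (E3), a crossing of this range lasts at most $L/\ell$, for some $L=L(\eps)$. An escape therefore requires an integer time $t_0$ with $\zeta(t_0)\le-1+2\eps$ such that $\zeta$ reaches $1-\eps$ within time $L/\ell+1$.

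Let $Z$ count the large spikes from time $(t_0-\log N)_+$ on. Write its value at the end of the crossing as $m\sqrt\alpha$. If the $i$th of these spikes occurs after $t_0$, it has $f_j\le K+1+i$. So $\cJ$ grows by at most $2\alpha+o(1)$ during the crossing.

Fix $t_0$ and one of the at most $3m+1$ values of $\alpha$. Put $G=\min(\SG,\Lambda S)$ and
\[
\Psi'(\zeta)=\tfrac34\bigl[\min(1-\zeta^2,1-\alpha^2)\bigr]_+,\qquad p=\max\Psi' .
\]
Then $\Psi(1)-\Psi(-1)-2p\alpha=\phi(\min(\alpha,1))$. Consider
\[
X_t=\exp\Bigl\{G\bigl[\Psi(\zeta(t))-\Psi(\zeta(t_0))-p\,\cJ(t_0,t]\bigr]+\theta Z+\sum_j\chi(f_j(t))\Bigr\},
\]
where the square bracket is omitted before $t_0$. A large spike does not increase this bracket. A small spike changes $G$ times the bracket by $o(1)$. The factor $2$ allowed in Lemma~\ref{lem:large} therefore covers the cross terms, and the last two summands add at most $CNe^{-K/2}$ to the relative drift of $X$. Expanding the exponential to second order, the bracket adds at most
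\[
G\Psi'\,\beta\ell(\zeta^2-1)+\frac{\sigma^2G^2\Psi'^2}{2N\ell^2}+G|\mathcal E|+\frac{CG+o(G^2)}{N\ell^2}.
\]
We have $\sigma^2G/(2N\ell^2)\le\frac43\beta\ell$, so the first two terms have a nonpositive sum. The other terms integrate to $o(S)$ over the crossing. Thus $X$, stopped at $T'$, is at most $e^{o(S)}$ times a supermartingale of mean $1+o(1)$. By the maximal inequality, the crossing has probability at most
\[
\exp\bigl\{-G\phi(\min(\alpha,1))-(1-o(1))\SB\sqrt\alpha+C\eps\Lambda S+o(S)\bigr\}.
\]
Now $G\phi(\min(\alpha,1))+\SB\sqrt\alpha\ge(1-\Lambda^{-1/2})S$. For $G=\SG$ this follows from Eq.~\eqref{eq:S}. For $G=\Lambda S$ it follows from $\phi(\alpha)\ge(1-\alpha)^2$ and $\SB\ge S$. A union bound over $t_0$ and $\alpha$ shows that $\log T\ge(1-o(1))S$ in probability.

\paragraph{Step 3: upper bound on $T$.}
It suffices to prove, for $t\ge\log N$ and a constant $L'=L'(\eps)$, that
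\begin{equation}\label{eq:trial}
\PP(T'\le t+L'/\ell\mid\text{past up to }t)\ge e^{-(1+C\eps)S}.
\end{equation}
A failure of (E1)--(E3) counts as a success here, so we may use Eq.~\eqref{eq:zeta} throughout. Additional large spikes only raise $\zeta$. By comparison for scalar equations, it suffices to keep $\zeta$ above a planned path, up to $o(1)$. Passing to a subsequence, let $\SB/\SG\to\lambda\in[0,\infty]$. We combine three kinds of moves by the Markov property.

\emph{Free motion.} Over a time $O(1/\ell)$, the variance of $W$ is $O(1/\SG)=o(1)$. With probability tending to one, $\zeta$ therefore rises above $-1-\eps$ from any admissible state, and from $1+\eps/2$ it reaches $2$.

\emph{Burst.} Require neuron $1$ to have exactly $\lceil m\sqrt\alpha\rceil$ candidates in a time $1/\log m$, all with marks below $r_-$. This has probability $\exp(-(1+o(1))\SB\sqrt\alpha)$. It raises $\zeta$ by at least $2\alpha-o(1)$.

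\emph{Collective push, for $\lambda>0$.} In this case $\SG=O(S)$ and $m\ell^2=O(\log m)$. Hence $N^{-1}\sum_jf_j^21_{f_j>K}=O(m\ell^3)=o(1)$, and $W$ has variance rate $(\sigma^2+o(1))/(N\ell^2)$. Let $u$ be a bounded function of the slow time $\bar t=\ell t$. Multiply the intensity of small spikes of neuron $j$ by $\exp(uN\ell^3\Delta_j/\sigma^2)=1+o(1)$. Under the new law, $W$ has drift $(u+o(1))\ell$ and its fluctuations still vanish. By Girsanov's formula, the log-likelihood ratio is at most
\[
(1+o(1))\frac{N\ell^3}{2\sigma^2}\int u^2\,d\bar t
\]
plus a martingale of variance $O(\SG)$. The push therefore costs at most this exponent plus $o(S)$. Along the path $d\zeta/d\bar t=\beta(1-\zeta^2)$ we need $u=2\beta(1-\zeta^2)$, and the cost is $\frac34\SG\int(1-\zeta^2)\,d\zeta$. Crossing the $\eps$-neighborhoods of $\pm1$ at unit speed costs $O(\eps\SG)$.

If $\lambda=0$, use free motion, a burst with $\alpha=1+\eps$, and free motion. Otherwise let $\alpha$ minimize $\phi(\alpha)+\lambda\sqrt\alpha$, with $\alpha=0$ and no burst if $\lambda=\infty$. After free motion, push from $-1-\eps$ to $-\alpha$, add the burst, push from $\alpha$ to $1+\eps$, and end with free motion. In both cases Eq.~\eqref{eq:trial} follows.

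\paragraph{Step 4: the 2nd-order MF and the threshold.}
For Eq.~\eqref{eq:mf2}, treat all spikes as small and take $S=\SG$. The drift and variance of $z$ are unchanged, and $\cJ=0$. The bound on the jumps $\Delta$ of $\zeta$ was used only for Bernstein's inequality and for second-order expansions of $e^{\vartheta\Delta}$. Now $N\ell\Delta$ is conditionally Gaussian with bounded mean and variance, so
\[
\mathbb E[e^{\vartheta\Delta}-1-\vartheta\Delta]=\tfrac12(1+o(1))\vartheta^2\,\mathbb E\Delta^2\qquad\text{for }\vartheta=o(N\ell).
\]
The same holds for the other components of $\mathbf W$. This covers the exponential martingales that give (E2), where $\vartheta=O(N\ell^2)$, and those in (E3) and Steps~2 and~3, where $\vartheta=O(N\ell^3)$. These steps, with $\alpha=0$ and without $Z$ and $\chi$, give $(\log T)/\SG\to1$.

Finally, $S/\SG$ is a continuous nondecreasing function of $\SB/\SG$. It equals $1$ exactly when
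\[
\frac{\SB}{\SG}\ge\max_{0\le\alpha\le1}\bigl(\tfrac32\alpha^{1/2}-\tfrac12\alpha^{5/2}\bigr)=\frac65\Bigl(\frac35\Bigr)^{1/4},
\]
where the maximum is attained at $\alpha=\sqrt{3/5}$. This is Eq.~\eqref{eq:crit}.\qed

\end{document}
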